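# A SHORT PROOF THAT AGENTS WHO CANNOT AFFECT ONE ANOTHER ARE SEPARABLE

Claude

*Autonomous unpublished manuscript*

A program is chosen to minimize a sum of convex quadratic objectives, one for each agent. Each objective depends only on the projection of the program onto a subspace associated with its agent, and is strictly convex on that subspace. The subspaces together span the space of programs. Walker (1989) showed that one agent can affect another, for some choice of such objectives, if and only if no direct-sum decomposition of the problem separates the two. We give a short, self-contained proof. Choose the objectives so that a given disturbance reaches as many agents as possible; a rank-one perturbation then shows that the agents reached are separated from the others.

*Key words:* Decomposability; comparative statics; affective spaces; rank-one perturbation.

## 0. Introduction

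Suppose that a single program is to be selected for several agents, each of whom cares about only some of its features, and that the selection is made by optimizing the sum of their objectives. When one agent's objective changes, the optimal program moves. Which of the other agents can notice? If the problem falls apart into independent subproblems, the disturbance stays inside the subproblem in which it began. Walker (1989, Theorems 4.1 and 4.2) proved that, in the quadratic model which describes first-order comparative statics, this is the only structural obstacle: of two distinct agents, one can affect the other precisely when no decomposition separates them. Hurwicz and Walker (1990) use indecomposability as the hypothesis of their theorem on the generic non-optimality of continuous dominant-strategy mechanisms.

An example shows both the difficulty and the way around it. Let programs be points of $\mathbb{R}^2$, and let four agents have the objectives

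$$\tfrac12x_1^2,\qquad \tfrac12x_2^2,\qquad \tfrac12(x_1+x_2)^2,\qquad \tfrac12(x_1-x_2)^2 .$$

The problem cannot be decomposed. Yet if we subtract $x_1$ from the first objective, the minimizer of the sum moves from the origin to $(1/3,0)$, and agent 2 notices nothing. The effects transmitted through agents 3 and 4 have cancelled. Now multiply agent 3's objective by $1+\lambda$, where $\lambda>0$. The same disturbance moves the minimizer to $(3+\lambda,-\lambda)/(9+6\lambda)$, and all four agents notice.

Our proof turns this example into an extremal argument. Fix a disturbance, and choose the objectives so that it reaches as many agents as possible. Adding a little curvature to the objective of an agent who is reached has the same effect as a second disturbance, originating with that agent. By continuity no one ceases to be reached, and so by maximality no one new is reached. Thus no disturbance originating inside the group can leave it, and positive definiteness converts this fact into a direct-sum decomposition.

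The only earlier proof that we know of is Walker's. It characterizes decomposability by block-diagonality in suitable bases, and then adds the agents one at a time. The induction rests on four lemmas, a rank analysis of matrices partitioned into twenty-five blocks, and six further lemmas in two appendices. The proof given here has one lemma, which rests on one identity. It needs no change of basis, induction, determinant or genericity argument, and it uses none of Walker's results.

The perturbation itself is not new. It appears in coordinates, as an increase in a diagonal entry, in Walker's Lemmas 4.4 and B.3. The identity (3.1) below is the first step in deriving the formula of Sherman and Morrison (1950) (see Hager, 1989), and reading a change of coefficient as a new source is familiar from the compensation theorem for electrical networks. What we add is the extremal choice of objectives, which allows this one perturbation to do all the work.

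Related ideas occur in two other subjects. Brehm and Fiedler (2018) prove that influence is transitive in the sensitivity analysis of chemical reaction networks; see also Kuhrs, Telek and Vassena (2026). And when the agents' subspaces are lines, the classes of non-separable agents are the components of a matroid, in the sense of Whitney (1935). Connectedness of such a matroid amounts to irreducibility of an associated projection matrix (see, for example, Villacis, 2026, Corollary 5.6). Irreducibility supplies a chain of non-zero entries between two agents, but it does not rule out the cancellation seen in the example. We make no use of these results.

Section 1 sets out the model, and Section 2 defines separability. The theorem is proved in Section 3. Section 4 applies the same lemma to show that a single non-zero disturbance typically reaches every agent who cannot be separated from its source.

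## 1. Affective spaces and admissible matrices

The definitions of admissibility, affectability and decomposition are those of Walker (1989). Let $N=\{1,\dots,n\}$ be the set of agents. A *structure* is a list $(A_i)_{i\in N}$ of subspaces of $\mathbb{R}^m$, and we assume throughout, as Walker does, that they span $\mathbb{R}^m$. The space $A_i$ is agent $i$'s *affective space*, and $I_i=A_i^\perp$ is the agent's *indifference space*. A superscript $t$ denotes transposition.

**Definition 1.1.** A symmetric $m\times m$ matrix $Q^i$ is *admissible* for $A_i$ if its column space is $A_i$ and $x^tQ^ix>0$ for every non-zero $x\in A_i$. A profile $\mathbf{Q}=(Q^1,\dots,Q^n)$ is *admissible* if each $Q^i$ is admissible for $A_i$. We always write $Q$ for the sum $\sum_i Q^i$.

Admissible profiles exist: take $Q^i$ to be the orthogonal projection onto $A_i$. We need two immediate consequences of the definition.

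**Remark 1.1.** *For an admissible profile, $x^tQ^ix\ge 0$, with equality exactly when $x\in I_i$. The matrices $Q$ and $Q^{-1}$ are positive definite.* Indeed, the kernel of the symmetric matrix $Q^i$ is $I_i$, so $x^tQ^ix=a^tQ^ia$, where $a$ is the projection of $x$ onto $A_i$. The second assertion follows because $\bigcap_i I_i=\{0\}$.

**Remark 1.2.** *If $Q^i$ is admissible for $A_i$, then so is $Q^i+\lambda ww^t$, for any $w\in A_i$ and $\lambda>0$.* The new matrix is symmetric, its columns lie in $A_i$, and its quadratic form is positive on $A_i\setminus\{0\}$. It therefore maps $A_i$ one-to-one into itself, and hence onto itself.

Agent $i$'s objective is $u_i(x)=\frac12x^tQ^ix+(b^i)^tx$, with $Q^i$ admissible and $b^i\in A_i$. The sum of the objectives is minimized where $Qx=-\sum_i b^i$. Subtracting a vector $b\in A_j$ from $b^j$ thus displaces the optimal program by $Q^{-1}b$. Let

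$$S(x)=\{i\in N : x\notin I_i\}$$

be the set of agents who are not indifferent to the displacement $x$. We say that the disturbance $b$ *reaches* the agents in $S(Q^{-1}b)$ at the profile $\mathbf{Q}$.

**Definition 1.2.** Agent $j$ *can affect* agent $k$ if $A_j\not\subseteq Q(I_k)$ for some admissible profile. Equivalently, some $b\in A_j$ reaches $k$ at some admissible profile.

## 2. Decomposability and separability

**Definition 2.1.** A *decomposition* of the structure consists of a partition $P$ of $N$ and subspaces $(Z_p)_{p\in P}$ of $\mathbb{R}^m$ such that $A_i\subseteq Z_p$ whenever $i\in p$, and $Z_p\cap\sum_{q\ne p}Z_q=\{0\}$ for every $p\in P$. Two agents are *separable* if some decomposition places them in different classes. The structure is *indecomposable* if every decomposition has just one class.

For $S\subseteq N$, write $A_S=\sum_{i\in S}A_i$, with $A_\emptyset=\{0\}$.

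**Remark 2.1.** *Agents $j$ and $k$ are separable if and only if there is a set $S\subseteq N$, containing $j$ but not $k$, for which*

$$A_S\cap A_{N\setminus S}=\{0\}. \tag{2.1}$$

Given a decomposition that separates them, let $S$ be the class of $j$. Then $A_S\subseteq Z_S$ and $A_{N\setminus S}\subseteq\sum_{q\neq S}Z_q$, which gives (2.1). Conversely, given $S$, use the partition $\{S,N\setminus S\}$ and the spaces $A_S$ and $A_{N\setminus S}$.

## 3. Separability and affectability

The two theorems of this section together make up Walker's main result. We begin with the easier one.

**Theorem 3.1.** *If $j$ and $k$ are separable, then neither can affect the other.*

**Proof.** Take $S$ as in Remark 2.1. Let $\mathbf{Q}$ be admissible, let $b\in A_j$, and let $x=Q^{-1}b$. Then

$$\sum_{i\notin S}Q^ix=b-\sum_{i\in S}Q^ix .$$

The left side lies in $A_{N\setminus S}$ and the right side in $A_S$, so both are zero. Hence $\sum_{i\notin S}x^tQ^ix=0$, and Remark 1.1 gives $x\in I_k$. Thus $j$ cannot affect $k$. Since separability is symmetric, $k$ cannot affect $j$ either. □

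The converse depends on the following lemma. We first show how the lemma is used, and then prove it.

**Lemma 3.1.** *Let $b\in\mathbb{R}^m$, and let $S$ be the set of agents that $b$ reaches at an admissible profile $\mathbf{Q}$. If $b$ reaches at most $|S|$ agents at every admissible profile sufficiently near $\mathbf{Q}$, then $S$ satisfies (2.1).*

**Theorem 3.2.** *If $j$ and $k$ are distinct agents and $j$ cannot affect $k$, then $j$ and $k$ are separable.*

**Proof.** If $A_j=\{0\}$, apply Remark 2.1 with $S=\{j\}$. Otherwise fix a non-zero $b\in A_j$, and choose an admissible profile at which the set $S$ of agents reached by $b$ has as many members as possible. We have $j\in S$ because $b^tQ^{-1}b>0$, and $k\notin S$ because $j$ cannot affect $k$. By Lemma 3.1 and Remark 2.1, the two agents are separable. □

**Proof of Lemma 3.1.** Put $x=Q^{-1}b$ and $V=A_{N\setminus S}$. Since $S(x)=S$, we have $x\perp V$.

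Let $i\in S$, and let $w$ be any vector in $A_i$ with $w^tx\ne0$. For $\lambda>0$, add $\lambda ww^t$ to $Q^i$. The new profile is admissible by Remark 1.2, and the new displacement

$$y=(Q+\lambda ww^t)^{-1}b$$

tends to $x$ as $\lambda\to0$. For small enough $\lambda$ we therefore have $w^ty\ne0$ and, because the indifference spaces are closed, $S(y)\supseteq S$. For small enough $\lambda$ the hypothesis also gives $|S(y)|\le|S|$. Fix such a $\lambda$. Then $S(y)=S$, and so $y\perp V$.

From $Qx=b=Qy+\lambda(w^ty)w$ we obtain

$$x-y=\lambda\,(w^ty)\,Q^{-1}w . \tag{3.1}$$

The left side is orthogonal to $V$, and $\lambda(w^ty)\neq0$. Hence $Q^{-1}w\perp V$.

The vectors $w\in A_i$ with $w^tx\ne0$ span $A_i$. Indeed, there is one such vector $w_0$, because $i\in S$, and any $a\in A_i$ with $a^tx=0$ is the difference of two of them, $a+w_0$ and $w_0$. Since $i\in S$ was arbitrary, it follows that $Q^{-1}v\perp V$ for every $v\in A_S$. In particular, if $v\in A_S\cap V$, then $v^tQ^{-1}v=0$, and so $v=0$. □

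A structure is indecomposable exactly when no two of its agents are separable. The two theorems therefore yield the following.

**Corollary 3.1.** *A structure is indecomposable if and only if each agent can affect all the others.*

## 4. An application to typical profiles

Definition 1.2 asks for only one profile and one disturbance, and both may depend on the agent to be reached. Walker remarks, just before his Definition 1.2, that if a suitable profile exists, then one can be found in every neighborhood. Because the hypothesis of Lemma 3.1 is local, the lemma proves this remark. It also shows that any one non-zero disturbance serves for all the agents at once. Give the set of admissible profiles the topology that it inherits from the space of $n$-tuples of matrices.

**Theorem 4.1.** *Let $b$ be a non-zero vector in $A_j$, and let $C$ consist of $j$ and all agents not separable from $j$. The profiles at which $b$ reaches exactly the agents in $C$ form an open dense subset of the admissible profiles.*

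**Proof.** By Theorem 3.1, $S(Q^{-1}b)\subseteq C$ at every admissible profile. Equality is therefore the condition that $Q^{-1}b\notin I_i$ for each $i\in C$, and this condition is open.

Now let $G$ be a non-empty open set of admissible profiles. Choose a profile in $G$ at which the set $S$ of agents reached by $b$ has as many members as possible. As before, $j\in S$, and Lemma 3.1 gives (2.1). By Remark 2.1, every agent outside $S$ is separable from $j$. Hence $C\subseteq S$, and so $S=C$ at this member of $G$. □
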